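# Joint Regret Analysis for Performance Metrics in Multi-Label Classification: The Exact Trade-Off between Hamming and Subset Zero-One Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-label classification (MLC), one classifier is usually judged by several loss functions. Dembczyński, Waegeman, Cheng and Hüllermeier showed that, with $m$ labels, the Hamming loss minimizer has worst-case subset 0/1 regret $1/2$, and the subset 0/1 loss minimizer has worst-case Hamming regret $(m-2)/(m+2)$. These values are the end points of a curve describing what any single classifier can guarantee for both losses. In this paper, we determine the whole curve, exactly for every $m\ge 50$ and up to a factor $1+O(1/m)$ for every $m\ge4$. A Hamming regret $\alpha$ and a subset 0/1 regret $\beta$ can be guaranteed together, for all $m$, if and only if $\sqrt\alpha+\sqrt{2\beta}\ge1$. For every $m\geq4$, we also find the exact joint range of the two regrets in the original result. Finally, we show that serving all monotone functions of the number of wrong labels with one classifier costs a worst-case regret tending to $1/e$.

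## 1 Introduction

Methods for *multi-label classification* (MLC) are commonly evaluated by several metrics at once, most notably the Hamming loss and the subset 0/1 loss. These two losses have different risk minimizers, $\mathbf h_H^*$ and $\mathbf h_s^*$. Dembczyński et al. [1,2] quantified the difference in terms of the corresponding regrets $r_H$ and $r_s$. For $m>3$ labels, and with suprema over all distributions, their result reads

$$\sup r_s(\mathbf h_H^*)=\frac12,\qquad \sup r_H(\mathbf h_s^*)=A:=\frac{m-2}{m+2}.\tag{1}$$

This is often taken to mean that no classifier can be good for both losses. However, (1) concerns only two particular classifiers. In fact, each of the extremal examples in [1] admits a prediction that is almost optimal for both losses. The size of the unavoidable conflict is therefore left open.

In this paper, we determine it. Our main result, Proposition 3, characterizes all pairs of regrets that a single classifier can guarantee when $m\ge50$, and contains (1) as its two limiting cases. In particular, the smallest regret that can be guaranteed for both losses is

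$$\gamma_m=3-2\sqrt2-\frac{8\sqrt2-11}{m}+O(m^{-2}),\qquad 3-2\sqrt2\approx0.172 .$$

By comparison, mixing the two minimizers and applying (1) gives an upper bound tending to $1/3$, and (1) gives no quantitative lower bound. We also strengthen (1) itself, for every $m\ge4$, by describing exactly which values its two regrets can take together.

Let us place these results among related work. Worst-case regrets of one minimizer under another loss have been derived for the F-measure [3] and, recently, for similarity and retrieval metrics [4], where the value $1/2$ from (1) is still the bound in use. Wu and Zhu [5] compare our two losses through generalization bounds for surrogate risks, and Mao et al. [6] give consistency bounds for surrogates of a chosen target loss. Conditions under which the Bayes decisions for the 0/1 loss and a metric loss agree are studied in [7], and compromises between joint and marginal decoding of hidden Markov models in [8]. To our knowledge, the optimal trade-off over all classifiers has not been determined before.

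Section 2 fixes the setting, and Section 3 analyzes the two losses. Section 4 turns to a larger family of losses, and Section 5 concludes.

## 2 Multi-Label Classification

This section introduces the notation and defines what it means to guarantee two regrets at once.

### 2.1 Problem Statement

A *problem* is a distribution of $(\mathbf X,\mathbf Y)$ on $\mathcal X\times\{0,1\}^m$, where $\mathcal X$ is any instance space. We identify a labeling $\mathbf y$ with its set of relevant labels, so that $|\mathbf y|$ and $\mathbf y\cap\mathbf y'$ have their usual meaning. The unit vectors are $\mathbf e_i$, the Hamming distance is $d_H$, and $z_+=\max\{z,0\}$. The indicator of a statement is written $\llbracket\cdot\rrbracket$.

A classifier $\mathbf h$ maps instances to labelings and may be randomized, in which case its risk is averaged over the randomization. Our lower bounds thus cover deterministic classifiers. So do our upper bounds whenever $\mathbf X$ has no atoms, since every randomized classifier then has a deterministic counterpart with the same joint distribution of $(\mathbf Y,\mathbf h(\mathbf X))$ [9].

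### 2.2 Loss Functions

The Hamming loss and the subset 0/1 loss are

$$L_H(\mathbf y,\mathbf y')=d_H(\mathbf y,\mathbf y')/m,\qquad L_s(\mathbf y,\mathbf y')=\llbracket \mathbf y\ne\mathbf y'\rrbracket .$$

Their expectations are the risks $R_H(\mathbf h)$ and $R_s(\mathbf h)$. The regrets $r_H(\mathbf h)$ and $r_s(\mathbf h)$ are the excess of these risks over their minima among all classifiers.

We call a pair $\alpha,\beta\ge0$ *attainable* for $m$ if every problem with $m$ labels satisfies

$$\inf_{\mathbf h}\max\{r_H(\mathbf h)-\alpha,\ r_s(\mathbf h)-\beta\}\le0 .$$

By (1), the pairs $(0,1/2)$ and $(A,0)$ are attainable. We write $\gamma_m$ for the smallest $\gamma$ such that $(\gamma,\gamma)$ is attainable.

## 3 Analysis of Hamming and Subset 0/1 Loss

We first reduce attainability to a question about one conditional distribution. We then bound the regrets of the two minimizers jointly, and finally treat arbitrary classifiers.

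### 3.1 Risk Minimization

Regard a distribution $p$ on $\{0,1\}^m$ as a problem with one instance. For $\lambda>0$, let

$$v_p(\lambda)=\min_{\mathbf y}\,[r_s(\mathbf y)+\lambda r_H(\mathbf y)],\qquad V_m(\lambda)=\max_p v_p(\lambda).$$

**Proposition 1.** *The pair $(\alpha,\beta)$ is attainable if and only if $\beta+\lambda\alpha\ge V_m(\lambda)$ for all $\lambda>0$. In particular, $\gamma_m=\sup_\lambda V_m(\lambda)/(1+\lambda)$.*

*Proof.* For a maximizing $p$, every classifier has $r_s+\lambda r_H\ge V_m(\lambda)$. This proves necessity.

Conversely, suppose that some problem violates attainability. Its regret pairs form a bounded convex set whose closure misses $(-\infty,\alpha]\times(-\infty,\beta]$. The two sets are strictly separated by a linear functional with nonnegative coefficients. Neither coefficient vanishes, because each regret alone can be made zero. Hence, for some $\lambda>0$, all classifiers have $r_s+\lambda r_H>\beta+\lambda\alpha$. Minimizing separately for each instance gives a classifier with $r_s+\lambda r_H\le V_m(\lambda)$, so $V_m(\lambda)>\beta+\lambda\alpha$. □

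The Hamming risk is minimized by a vector of marginal modes, and the subset 0/1 risk by a joint mode $\mathbf a$ [1]. After flipping coordinates, we may assume that the chosen Hamming minimizer is $\mathbf 0$. Put

$$w_i=1-2\Pr(Y_i=1)\ge0,\qquad w(\mathbf y)=\sum_{i\in\mathbf y}w_i,$$

$$q=p(\mathbf a),\qquad W=w(\mathbf a),\qquad d=|\mathbf a|,\qquad k=m-d,\qquad \ell=\lambda/m .$$

Then $r_s(\mathbf y)=q-p(\mathbf y)$ and $r_H(\mathbf y)=w(\mathbf y)/m$. Thus $v_p(\lambda)\ge t$ is equivalent to

$$p(\mathbf y)\le p(\mathbf a)-t+\ell\, w(\mathbf y)\quad\text{for all }\mathbf y.\tag{2}$$

Condition (2) implies $v_p(\lambda)\ge t$ even if $\mathbf a$ is not a mode.

Next, let $P_0=\Pr(\mathbf Y\cap\mathbf a=\emptyset)$ and $P_2=\Pr(\mathbf Y\ne\mathbf a,\ |\mathbf Y\cap\mathbf a|\ge2)$. For $d\ge1$,

$$W=\mathbb E\,[d-2|\mathbf Y\cap\mathbf a|]\le d(1-2q)-2(1-q-P_0)-2P_2\le d(1-2q).\tag{3}$$

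This also does not require $\mathbf a$ to be a mode. The first inequality is an equality if $P_2=0$.

### 3.2 Bound Analysis

The bounds (1) confine the regrets of the two minimizers to a rectangle. Their true range is a polygon covering only about half of it when $m$ is large.

**Proposition 2.** *Let $m\ge4$. For every problem and every choice of minimizers, the pair $(r_H(\mathbf h_s^*),r_s(\mathbf h_H^*))$ lies in the convex hull of*

$$(0,0),\quad\Big(\frac{m-2}{m+2},0\Big),\quad\Big(\frac{m-3}{m+1},\frac1{m+1}\Big),\quad\Big(\frac{m-2}{2m},\frac14\Big),\quad\Big(0,\frac12\Big).$$

*Conversely, every point of this polygon is a limit of such pairs for problems with unique minimizers.*

*Proof.* By convexity, it suffices to consider one distribution $p$. Its pair is $(W/m,\sigma)$ with $\sigma=q-p(\mathbf 0)$. The case $d=0$ is trivial. Otherwise, (3) gives $0\le\sigma\le1/2$ and $0\le W\le d(1-2\sigma)$.

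We prove inequalities $W+\kappa\sigma\le C$ with $0\le\kappa\le2C$. Such an inequality is immediate when $d\le C$. For $d>C$, let

$$g(\mathbf y)=d-2|\mathbf y\cap\mathbf a|+\kappa\llbracket\mathbf y=\mathbf a\rrbracket-\kappa\llbracket\mathbf y=\mathbf 0\rrbracket-C,\qquad \Gamma=g(\mathbf a)+\sum_{\mathbf y\ne\mathbf a}g(\mathbf y)_+ .$$

Since $p(\mathbf y)\le q$, we have $W+\kappa\sigma-C=\mathbb E g(\mathbf Y)\le q\Gamma$. It is therefore enough to check $\Gamma\le0$.

First take $\kappa=2(m-2)-4\delta$ and $C=m-2-\delta$, where $0\le\delta\le\delta^*:=\min\{2/(m-3),2A\}$. Then $\delta<1<\kappa$, and only $k\le2$ needs checking:

- For $k=2$, $\Gamma=-3\delta+3\delta=0$.
- For $k=1$, $\Gamma=-2\delta+(1+\delta-\kappa)_+\le0$.
- For $k=0$, $\Gamma=(m-3)\delta-2+(2+\delta-\kappa)_+=\max\{(m-3)\delta-2,\ (m+2)\delta-2(m-2)\}\le0$.

The choice $\delta=0$ gives the line through the fourth and fifth listed points. The choice $\delta=\delta^*$ gives the line through the second and fourth points if $m\in\{4,5\}$, and through the third and fourth if $m\ge6$.

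For $m\ge6$, we still need the line through the second and third points. It has $\kappa=4m/(m+2)\in[3,4)$ and $C=m-\kappa$, so only $k\le3$ needs checking. Here

$$\Gamma=k-2C+(2^k-1)(\kappa-k)+2^k(m-k)(\kappa-k-2)_+ .$$

For $k=0,1,2,3$, the values of $(m+2)\Gamma$ are $0$, $12-6m$, $-2(m^2-6m+4)$ and $-2(m^2-7m+18)$. None is positive, which proves the inclusion.

The origin comes from a point mass. The other four points come, in order, from the uniform distributions on

- $\{\mathbf a,\mathbf 0,\mathbf e_1,\dots,\mathbf e_m\}$ with $\mathbf a=\mathbf 1$ (the limit of the example in [1]);
- $\{\mathbf a,\mathbf e_1,\dots,\mathbf e_m\}$ with $\mathbf a=\mathbf 1$;
- $\{\mathbf a,\mathbf e_{m-1},\mathbf e_m,\mathbf e_{m-1}+\mathbf e_m\}$ with $\mathbf a=\{1,\dots,m-2\}$;
- $\{\mathbf e_1,\mathbf e_2\}$ with $\mathbf a=\mathbf e_1$.

To make the minimizers $\mathbf a$ and $\mathbf 0$ unique, mix in a small amount of an almost uniform distribution on $\{\mathbf a,\mathbf 0,\mathbf e_1,\dots,\mathbf e_m\}$ that slightly favors $\mathbf a$. Convex combinations are realized by problems with five instances. □

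This already locates the attainable pairs approximately. We use the elementary identity

$$\inf_{\lambda>0}\,(\alpha+\beta/\lambda)(b+2\lambda)=\big(\sqrt{b\alpha}+\sqrt{2\beta}\big)^2,\qquad b>0.\tag{4}$$

**Corollary 1.** *For $m\ge4$,*

$$\frac{A\lambda}{1+2\lambda}\le V_m(\lambda)\le\frac{\lambda}{\frac m{m-2}+2\lambda}.$$

*Hence $(\alpha,\beta)$ is attainable if $\sqrt{m\alpha/(m-2)}+\sqrt{2\beta}\ge1$, and is not attainable if $\sqrt\alpha+\sqrt{2\beta}<\sqrt A$.*

*Proof.* The upper bound follows from $v_p(\lambda)\le\min\{\sigma,\ell W\}$ and $W+2(m-2)\sigma\le m-2$.

For the lower bound, let $t$ solve $t/\lambda=A(1-2t)-2t/m$. Since $A+1/m\le1$, we have $A\lambda/(1+2\lambda)\le t<1/2$. With $\varepsilon=(1-2t)/(m+2)$, set

$$p(\mathbf 1)=t+\varepsilon,\qquad p(\mathbf 0)=\varepsilon,\qquad p(\mathbf e_i)=\varepsilon+t/m.\tag{5}$$

This is a distribution with all $w_i=t/\lambda$, and it satisfies (2) with $\mathbf a=\mathbf 1$. The last assertion follows from Proposition 1 and (4). □

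### 3.3 Regret Analysis

We now compute $V_m$ exactly. The worst distribution changes with $\lambda$, and the relevant parameter is the number $k$ of labels on which the two minimizers agree. Recall that $\ell=\lambda/m$, and define

$$D=2m(1+\lambda)+1+2\lambda,\qquad K=2m-8-4\ell(m+1),\qquad \bar\varepsilon(t)=\frac{(1+\lambda-(3+4\lambda)t)_+}{D},$$

$$M_k=\max_{1\le j\le k}\ \frac{\ell\sum_{i=1}^j i\binom ki}{1+\frac{2\ell}k\sum_{i=1}^j i^2\binom ki}.\tag{6}$$

For $t\in[0,1/2]$, let

$$\begin{aligned}
c_0(t)&=\tfrac{4m}{m+2}(1-2t)+2t,\\
c_1(t)&=3-4t-2\ell(4t-1)+K\bar\varepsilon(t),\\
c_k(t)&=k(1-2t)+2(1-t-M_k)_+\qquad(k\ge2).
\end{aligned}$$

Let $k^*$ be the largest integer with $2^{k^*}+k^*+1\le m$. Put $I=\{0,\dots,k^*\}$ if $\ell\le1/4$, and $I=\{2,3\}$ otherwise.

**Proposition 3.** *For every $m\ge50$ and every $\lambda>0$, the value $V_m(\lambda)$ is the unique solution $t\in(0,1/2)$ of the piecewise linear equation*

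$$\frac t\lambda=1-2t-\frac1m\min_{k\in I}c_k(t).\tag{7}$$

*Proof.* Note that $A\ge12/13$ and $k^*\ge5$, and that $0<K<2m$ when $\ell\le1/4$. Taking $j=k$ in (6) gives the first of the bounds

$$\Big(1+\frac1k+\frac1{\ell k2^{k-1}}\Big)^{-1}\le M_k\le\ell k2^{k-1},\tag{8}$$

and the second is clear. The left side increases with $k$ and $\ell$. It equals $4\ell/(1+6\ell)$ for $k=2$ and $12\ell/(1+16\ell)$ for $k=3$. For $k=2$ and $\ell\le1/2$, it is equal to $M_2$.

Write $G_k(t)=m(1-2t)-c_k(t)$, so that (7) reads $t/\ell=\max_{k\in I}G_k(t)$. For $k\in I$, the function $c_k$ is continuous and nonnegative, with slopes at least $-\max\{10,2k+2\}$. Thus $G_k$ is decreasing. Since $G_2(0)>0$ and all $G_k(1/2)\le0$, equation (7) has a unique solution $t^*$, and $t^*\le\lambda/(1+2\lambda)$.

**Upper bound.** Take a maximizing $p$ and let $t=V_m(\lambda)$. By Corollary 1, $0<t<1/2$, so $d\ge1$. Put

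$$\varepsilon=q-t,\qquad \xi=\ell W-t,\qquad z=\xi+P_2 .$$

Condition (2) reads $p(\mathbf y)\le\varepsilon+\ell w(\mathbf y)$. At $\mathbf y=\mathbf 0$ and $\mathbf y=\mathbf a$, it gives $\varepsilon\ge0$ and $\xi\ge0$. To prove $t\le t^*$, we show that $t/\ell\le G_j(t)$ for some $j\in I$. Since $W=(t+\xi)/\ell$, it suffices to show $W\le G_j(t)$. If $\ell\le1/4$, even $W\le G_j(t)+2\xi$ suffices. We assume $\ell\le1/4$ in the first four cases.

*Case $k=0$.* Summing (2) over $\mathbf 0$ and the unit vectors gives $1\le2t+(m+2)\varepsilon+z$. By (3) and $P_0\le\varepsilon$,

$$W\le m(1-2t)-2(1-t)-(2m-4)\varepsilon-2P_2.\tag{9}$$

Substituting $(2m-4)\varepsilon\ge2A(1-2t)-2z$ yields $W\le G_0(t)+2\xi$.

*Case $k=1$.* Say $\mathbf a=\{1,\dots,m-1\}$, and let $\omega=w_m$. Apply (2) to $\mathbf 0$ and $\mathbf e_i$ $(i<m)$ to bound $\Pr(Y_m=0)$. Apply it to $\mathbf e_m$ and $\mathbf e_i+\mathbf e_m$ $(i<m)$ to bound $\Pr(Y_m=1)$. This gives

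$$\frac{1+\omega}2\le2t+(m+1)\varepsilon+z,\qquad\frac{1-\omega}2\le t+m\varepsilon+\lambda\omega+z.\tag{10}$$

Adding $1+2\lambda$ times the first inequality to the second, we obtain

$$1+\lambda\le(3+4\lambda)t+D\varepsilon+2(1+\lambda)z.\tag{11}$$

Hence $\bar\varepsilon(t)\le\varepsilon+z/m$. Now insert $P_0\le2\varepsilon+\ell\omega$ into (3), and bound $\omega$ by the first inequality in (10):

$$W\le m(1-2t)-(3-4t)+2\ell(4t-1)-K\varepsilon+4\ell z-2P_2.\tag{12}$$

As $K/m+4\ell\le2$, it follows that $W\le G_1(t)+2\xi$.

*Case $2\le k\le k^*$.* Let $\omega$ be the average of $w_i$ over $i\notin\mathbf a$, and put

$$f_i=\min\Big\{\Pr(\mathbf Y\cap\mathbf a=\emptyset,\ |\mathbf Y|=i),\ \ell\omega\, i\tbinom ki\Big\},\qquad 0\le i\le k.$$

Summing (2) over the labelings of each size that are disjoint from $\mathbf a$ shows that $P_0\le2^k\varepsilon+\sum_i f_i$. Also, $\sum_i if_i\le\mathbb E|\mathbf Y\setminus\mathbf a|=k(1-\omega)/2$. Let $j\in\{0,\dots,k\}$ be maximal with $2jM_k\le k$. By (6),

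$$\sum_i f_i\Big(1-\frac{2iM_k}k\Big)\le\ell\omega\sum_{i\le j}i\binom ki\Big(1-\frac{2iM_k}k\Big)\le\omega M_k .$$

Therefore $\sum_if_i\le\omega M_k+(1-\omega)M_k=M_k$. Since $1-q-P_0$ is nonnegative, we get

$$1-q-P_0\ge(1-t-M_k)_+-(2^k+1)\varepsilon .$$

Now (3) gives $W\le G_k(t)-2(d-2^k-1)\varepsilon\le G_k(t)$.

*Case $k>k^*$.* By (3), $t/\ell\le W\le(m-k^*-1)(1-2t)$. We are done if $c_0(t)\le(k^*+1)(1-2t)$. Otherwise $2t>(k^*-3)(1-2t)\ge2(1-2t)$, and hence $\ell(m-k^*-1)>1$. The maximality of $k^*$ gives $m-k^*-1\le2^{k^*+1}$, so $\ell2^{k^*-1}>1/4$. By (8), $M_{k^*}\ge(1+5/k^*)^{-1}\ge1/2$. Thus $c_{k^*}(t)\le(k^*+1)(1-2t)$, and $W\le G_{k^*}(t)$.

*Case $\ell>1/4$.* For $k\in\{2,3\}$, the argument above applies unchanged. Corollary 1 gives $t\ge2/5$ and (8) gives $M_3\ge3/5$, so $G_3(t)=(m-3)(1-2t)$. The bound $W\le G_3(t)$ follows from (3) if $k\ge4$, and from (9) if $k=0$. If $k=1$, then $P_0\le\varepsilon+q$ because $\mathbf a$ is a mode, and (3) gives $W\le(m-3)(1-2q)+2\varepsilon\le G_3(t)$.

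**Lower bound.** From now on, let $t=t^*$ and $u=1-2t$. By the upper bound and Corollary 1,

$$\frac{12}{13}\cdot\frac{\lambda}{1+2\lambda}\le t\le\frac\lambda{1+2\lambda}.\tag{13}$$

Let $k$ be the smallest index attaining the minimum in (7), so that $t/\ell=G_k(t)$. We construct a distribution with all $w_i\ge0$ that satisfies (2) for $\mathbf a=\{1,\dots,d\}$, where $d=m-k$. For $k=0$, this is (5).

*Case $k=1$.* Let $\varepsilon=\bar\varepsilon(t)$, $\omega=4t+2(m+1)\varepsilon-1$ and $B=(1-\omega)/2-\varepsilon-\ell\omega$. For $i<m$, set

$$p(\mathbf a)=t+\varepsilon,\quad p(\mathbf 0)=\varepsilon,\quad p(\mathbf e_i)=\varepsilon+\frac td,\quad p(\mathbf e_m)=\varepsilon+\ell\omega,\quad p(\mathbf e_i+\mathbf e_m)=\frac Bd .$$

These numbers sum to one. With $z=0$, the first relation in (10) is an equality, and (11) holds by the definition of $\bar\varepsilon$. So the second relation in (10) holds too, with equality if $\varepsilon>0$. It says that

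$$B\le t+d(\varepsilon+\ell\omega).\tag{14}$$

We check that $\omega,B\ge0$. If $\varepsilon>0$, subtracting the two equalities gives $(1+\lambda)\omega=t+\varepsilon>0$, and equality in (14) gives $B>0$. If $\varepsilon=0$, then $t>1/4$, so $\omega\in(0,1)$ and $B=u-\ell\omega$. Here $\ell\le u$. Indeed, $M_2\ge8\ell/5$ by (8), so $\ell>u$ would imply

$$c_2(t)=\max\{2-4t,\ 3-4t+u-2M_2\}<3-4t-2\ell\le c_1(t),$$

contrary to the choice of $k$.

Thus $p$ is a distribution with $w_m=\omega$. The computation leading to (12) is exact for $p$ and gives $W=G_1(t)=t/\ell$. By symmetry, $\ell w_i=t/d$ for $i<m$. Condition (2) now follows from the definition of $p$ and (14).

*Case $k\ge2$.* We first show that $M_k\ge u$. Suppose instead that $M_k<u$, so that $c_k(t)>ku+2t$. If $\ell>1/14$, then $M_k>1/5$ by (8), while $\lambda>25/7$ and (13) give $u<1/5$. Hence $\ell\le1/14$. In particular $0,1\in I$, so $c_k(t)$ is strictly smaller than both $c_0(t)$ and $c_1(t)$. As $c_0(t)\le4u+2t$, we have $k\in\{2,3\}$. There are two possibilities.

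- Let $\lambda<1$. Then $10\ell\le t<1/3$ by (13), and $u>1/3>16\ell$. For both values of $k$, (8) gives $c_k(t)\ge4-6t-8\ell$. On the other hand, $K\bar\varepsilon(t)\le1-3t$, so $c_1(t)\le4-7t+2\ell\le c_k(t)$, a contradiction.
- Let $\lambda\ge1$. Then $t\ge4/13>2/7\ge(1+\lambda)/(3+4\lambda)$, so $\bar\varepsilon(t)=0$ and $c_1(t)\le3u+2t$. This forces $k=2$. Since $c_2(t)=4u+2t-2M_2$, it also forces $u<2M_2$. From $\ell\le1/14$ we get $M_2\le1/5$ and $M_3\ge2M_2$. Hence $c_3(t)=\max\{3u,\ 5u+2t-2M_3\}<c_2(t)$, again a contradiction.

So $M_k\ge u$. Let $j$ attain the maximum in (6), let $1/\omega$ be the corresponding denominator, and put $M=\min\{M_k,1-t\}$. Set

$$p(\mathbf a)=t,\qquad p(\mathbf e_i)=\frac{1-t-M}d\quad(i\in\mathbf a),\qquad p(\mathbf y)=\frac M{M_k}\ell\omega|\mathbf y|\quad(\mathbf y\cap\mathbf a=\emptyset,\ |\mathbf y|\le j).$$

The last group has total mass $M$, so $p$ is a distribution. For $i\notin\mathbf a$, we have $w_i=1-\frac M{M_k}(1-\omega)\ge\omega$. Equality in (3) gives $W=G_k(t)=t/\ell$, so $\ell w_i=t/d$ for $i\in\mathbf a$. Finally, $M_k\ge u$ gives $1-t-M\le t$. Hence (2) holds. □

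Propositions 1 and 3 together determine all attainable pairs. Equation (7) gives $V_m(\lambda)\to1/2$ as $\lambda\to\infty$ and $V_m(\lambda)/\lambda\to A$ as $\lambda\to0$, which are the two constants in (1). For fixed $\lambda$ and many labels, the formula simplifies.

**Corollary 2.** *Let $v=\lambda/(1+2\lambda)$. Uniformly for $\lambda$ in compact subsets of $(0,\infty)$,*

$$V_m(\lambda)=v-\frac{v\,\bar c(v)}m+O(m^{-2}),\qquad\bar c(v)=3-4v+\frac{(1-4v+2v^2)_+}{1-v}.$$

*Moreover, $\gamma_m=3-2\sqrt2-(8\sqrt2-11)/m+O(m^{-2})$.*

*Proof.* By Corollary 1, $t=V_m(\lambda)$ satisfies $v-O(1/m)\le t\le v$. Hence $c_1(t)=\bar c(v)+O(1/m)$, and one checks that $\bar c(v)\le4-6v$. For $k=0$, and by (8) for $2\le k\le4(1+2\lambda)$, we have $c_k(t)\ge4-6v-O(1/m)$. For larger $k$, we have $c_k(t)\ge k(1-2v)>4$. The minimum in (7) is therefore $\bar c(v)+O(1/m)$, which proves the expansion.

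The function $v/(1+\lambda)$ tends to zero at $0$ and $\infty$. It has a unique, nondegenerate maximum $3-2\sqrt2$ at $\lambda=1/\sqrt2$, where $\bar c(v)=2\sqrt2-1$. By Corollary 1, the supremum defining $\gamma_m$ can be restricted to a fixed compact interval. There the first-order correction has Lipschitz constant $O(1/m)$, so evaluating at $\lambda=1/\sqrt2$ loses only $O(m^{-2})$. Finally, $(3-2\sqrt2)(2\sqrt2-1)=8\sqrt2-11$. □

The limiting curve is reached by a simple rule with one parameter. The rule can combine any two classifiers, so its guarantee also holds relative to the best members of a restricted hypothesis space.

Given deterministic classifiers $\mathbf f$ and $\mathbf g$, let $\rho(\mathbf x)=L_H(\mathbf f(\mathbf x),\mathbf g(\mathbf x))$. Let $\mathbf h_\lambda$ predict $\mathbf f(\mathbf x)$ with probability $1/(1+2\lambda\rho(\mathbf x))$ and $\mathbf g(\mathbf x)$ otherwise, and put $\mathbf h_\infty=\mathbf g$.

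**Proposition 4.** *If $\sqrt\alpha+\sqrt{2\beta}\ge1$, then for every problem and all $\mathbf f,\mathbf g$ there is a $\lambda\in[0,\infty]$ with*

$$R_H(\mathbf h_\lambda)\le R_H(\mathbf g)+\alpha,\qquad R_s(\mathbf h_\lambda)\le R_s(\mathbf f)+\beta .$$

*Moreover, no pair with $\sqrt\alpha+\sqrt{2\beta}<1$ is attainable for all $m$.*

*Proof.* Let $\Delta_s=L_s(\mathbf y,\mathbf g(\mathbf x))-L_s(\mathbf y,\mathbf f(\mathbf x))$ and $\Delta_H=L_H(\mathbf y,\mathbf f(\mathbf x))-L_H(\mathbf y,\mathbf g(\mathbf x))$. We claim that $2\rho\Delta_s+\Delta_H\le\rho$. This is an equality if $\mathbf y=\mathbf f(\mathbf x)$. Otherwise $\Delta_s\le0$, and $\Delta_H\le\rho$ by the triangle inequality.

Write $e_s(\lambda)=R_s(\mathbf h_\lambda)-R_s(\mathbf f)$ and $e_H(\lambda)=R_H(\mathbf h_\lambda)-R_H(\mathbf g)$. For finite $\lambda$,

$$e_s(\lambda)+\lambda e_H(\lambda)=\mathbb E\,\frac{\lambda(2\rho\Delta_s+\Delta_H)}{1+2\lambda\rho}\le\frac\lambda{1+2\lambda}.$$

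If $\beta=0$, then $\alpha\ge1$ and $\lambda=0$ works. If $e_s(\infty)\le\beta$, then $\lambda=\infty$ works. Otherwise, since $e_s$ is continuous on $[0,\infty]$ and $e_s(0)=0$, some $\lambda\in(0,\infty)$ has $e_s(\lambda)=\beta$. For this $\lambda$, (4) gives $e_H(\lambda)\le1/(1+2\lambda)-\beta/\lambda\le\alpha$. The last assertion follows from Corollary 1. □

### 3.4 Summary and Implications of Theoretical Results

Three conclusions can be drawn from this section:

- The two worst cases in (1) cannot occur together. A large regret of one minimizer forces a small regret of the other.
- The conflict between the losses is nevertheless real. With many labels, there are problems on which every classifier loses about $0.172$ in one of the two metrics, whatever the amount of training data.
- Near the ends of the curve, a small concession buys a large gain. In the limit of many labels, allowing a subset 0/1 regret of $0.02$ lowers the worst-case Hamming regret from $1$ to $0.64$.

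## 4 Analysis of Further Loss Functions

Both losses have the form $\varphi(d_H(\mathbf y,\mathbf y'))$ with $\varphi$ nondecreasing, $\varphi(0)=0$ and $\varphi(m)=1$. For binary predictions, these are the ordered weighted averaging (OWA) losses of Hüllermeier et al. [10]. We now ask what it costs to serve several of them, or all of them, with one classifier. The geometric weights in the lower bound below adapt the equal-revenue construction behind the constant $1/e$ in minimax-regret pricing [11].

**Proposition 5.** *For every problem and any $n\ge2$ OWA losses, some classifier has regret at most $(1-1/n)^n$ for each of them. For every problem, some classifier has regret less than $1/e$ for all OWA losses. Moreover, both constants are tight as $m\to\infty$.*

*Proof.* Let $F_{\mathbf h}(j)=\Pr(d_H(\mathbf Y,\mathbf h(\mathbf X))\le j)$. The risk of $\mathbf h$ for $\varphi$ is

$$1-\sum_{j=0}^{m-1}(\varphi(j+1)-\varphi(j))F_{\mathbf h}(j).\tag{15}$$

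We show that any $n$ classifiers, with functions $F_1,\dots,F_n$, have a mixture $\mathbf h$ with $F_{\mathbf h}\ge\max_iF_i-(1-1/n)^n$. By (15), the first claim follows by mixing the $n$ risk minimizers. The second follows by mixing the minimizers of the $m$ losses $\llbracket d_H>j\rrbracket$, since $(1-1/m)^m<1/e$.

For mixture weights $\theta$, let $g_i(\theta)=\max_j[F_i(j)-\sum_l\theta_lF_l(j)]$. Map $\theta$ to the set of distributions supported on the maximizers of $i\mapsto g_i(\theta)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point $\theta$ by Kakutani's theorem. Let $\gamma=\max_ig_i(\theta)$.

For each $i$ in the support of $\theta$, choose $j_i$ attaining $g_i(\theta)=\gamma$. Number the support $1,\dots,n'$ so that $j_1\le\dots\le j_{n'}$, and put $Q_i=\gamma+\sum_{l\le i}\theta_lF_l(j_l)$. Since each $F_l$ is nonnegative and nondecreasing, $Q_i\le F_i(j_i)\le1$ for $i\geq1$. Hence $Q_{i-1}=Q_i-\theta_iF_i(j_i)\le(1-\theta_i)Q_i$, and

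$$\gamma=Q_0\le\prod_i(1-\theta_i)\le(1-1/n)^n .$$

For tightness, take $n$ blocks $0,\dots,n-1$ of $N$ labels each. It suffices to treat $m=nN$, because adding labels that are never relevant cannot reduce the regrets. Let $\eta=1/(4n^2)$. Draw a hidden type $T\in\{1,\dots,n\}$ with $\Pr(T\le i)=q_i:=(1-1/n)^{n-i}$. Given $T=i$, the labels are independent, and a label in block $b$ is relevant with probability

$$\tfrac12-(n-i)(2n+1)\eta\quad(b=0),\qquad\tfrac12-2n\eta\quad(1\le b<i),\qquad\tfrac12+\eta\quad(b\ge i).$$

Consider a prediction $\mathbf y$ with a fraction $x_b$ of ones in block $b$, and let

$$Z=\frac{d_H(\mathbf Y,\mathbf y)-N(n/2-2n(n-1)\eta)}{2\eta N}.$$

Given $T=i$, its mean is

$$Z_i=(n-i)(2n+1)x_0+2n\sum_{1\le b<i}x_b-\sum_{b\ge i}x_b .$$

By Hoeffding's inequality, $|Z-Z_i|\ge1/4$ has conditional probability at most $\zeta=2\exp(-\eta^2N/(2n))$.

We use the $n$ OWA losses $L_j=\llbracket Z>j-n+1/4\rrbracket$, $j=1,\dots,n$, and call one minus the risk the accuracy. Predicting exactly the blocks $j,\dots,n-1$ gives $Z_i=j-n$ for all $i\le j$. So the optimal accuracy for $L_j$ is at least $q_j-\zeta$.

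Now let $\mathbf y$ be arbitrary. If all $Z_i\ge1/2$, all its accuracies are at most $\zeta$. Otherwise, let $i$ be the largest type with $Z_i<1/2$. Then $\sum_{1\le b<i}x_b\le1/2$, so every type $l$ has $Z_l\ge-\sum_{b\ge1}x_b\ge i-n-1/2$. The accuracy of $\mathbf y$ is thus at most $\zeta$ for $j<i$. By the maximality of $i$, it is at most $q_i+\zeta$ for $j\ge i$.

Choose probability weights $\nu_j$ with $\sum_{j\ge i}\nu_j=q_1/q_i$ for all $i$. The weighted accuracy of every prediction, and hence of every randomized classifier, is at most $q_1+\zeta$. The weighted average of the optimal accuracies is at least

$$\sum_j\nu_jq_j-\zeta=q_1+(1-1/n)q_1-\zeta .$$

So every classifier has regret at least $(1-1/n)^n-2\zeta$ for some $L_j$. Letting $N\to\infty$ proves the tightness of the first constant, and then letting $n\to\infty$ proves that of the second. □

## 5 Conclusions

We have extended the regret analysis of Dembczyński et al. from the two risk minimizers to all classifiers. Their constants $1/2$ and $(m-2)/(m+2)$ are the ends of a trade-off curve, which we have determined exactly for $m\ge50$. With many labels, the worst-case price of using one classifier is $3-2\sqrt2$ for the Hamming and subset 0/1 losses, and $1/e$ for the entire OWA family.

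Two questions remain. For $4\le m<50$, we have the exact polygon of Proposition 2, but only the bounds of Corollary 1 for the trade-off curve. We also do not know the limiting price for the family of all concave $\varphi$, which our results place between $3-2\sqrt2$ and $1/e$.
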